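# A universal prior for the Voting Gibbs classifier, with application to instance-optimal linear classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian classifier is optimal for the prior from which it was built. We show that in linear classification this prior need not be known, provided it treats the features symmetrically. We construct a single Voting Gibbs classifier that competes with the Bayes optimal classifier of *every* exchangeable prior, under every input distribution and every monotone link function. With $m$ examples and $f$ features, it matches both the error and the sample size of that classifier to within factors arbitrarily close to one, up to an additional error of $O(\sqrt{\log(fm)/m})$. No sparsity, margin, norm or noise condition is assumed, and the rate is optimal. When the input distribution is also symmetric, the classifier competes on each individual target with every symmetric learning algorithm. The proof rests on an inequality that compares permuting the weights of a vector with tying them together. We also give a version for a fixed Dirichlet process prior, and determine the optimal exponent of $m$ for threshold networks.

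## 1 Introduction

The guarantee that comes with a Bayesian classifier is conditional on its prior, and in a problem with many features the prior is rarely known. The weights of a linear classifier may be sparse or dense, confined to a few values, or spread over many orders of magnitude. Each case has a different optimal classifier. In this paper we ask how much is lost by not knowing which case holds.

Ng and Jordan (2001) studied this question for the Voting Gibbs classifier, which takes a majority over $N$ posterior samples (see also Haussler et al., 1994). If the data come from a prior $p$ and the learner uses $\hat p$, they bound its error after about $m$ examples by

$$\left(1+O(1/\sqrt N)\right)\left(\text{Bayes error}+O\left(\sqrt{\mathrm{KL}(p\|\hat p)/m}\right)\right).\tag{1}$$

They then give a $\hat p$ for which the divergence is $O(r\log f)$ when $r$ of the $f$ features are relevant. This prior adapts to the relevant set, but the distribution of the relevant weights is taken to be known. Nor can (1) give adaptation to all weight distributions. Whatever $\hat p$ is, there is a weight vector whose permutations have $\hat p$-probability zero, and the uniform distribution on those permutations has infinite divergence.

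We show that such adaptation is nevertheless possible. One classifier competes with all exchangeable priors at once, at an additive cost of order $\sqrt{\log(fm)/m}$. For $f\ge m$, this is the order that (1) charges for locating a *single* relevant feature. The cost vanishes whenever $\log f=o(m)$, and we prove a matching lower bound. The construction ties the weights together along the cycles of a random permutation, which leaves only about $\log f$ free parameters.

Competing with an oracle that knows the parameters up to their order is the compound decision problem of Robbins (1951); see Greenshtein and Ritov (2009) and Weinstein (2021). It is well understood when each parameter has its own observations (Jiang and Zhang, 2009; Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). For such models, Cannella et al. (2026) and Ignatiadis and Kankanala (2026) prove that fixed hierarchical priors suffice. Less is known when each observation mixes all the parameters. Fan et al. (2023, 2026) estimate the prior in Gaussian linear regression under conditions on the design. Yekutieli and Weinstein (2019) propose a hierarchical prior for logistic regression, and support it there by simulation. We know of no published guarantee of the present kind for linear classification. Our proof does not estimate the prior, which arbitrary inputs need not even identify.

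Section 2 defines the problem and the classifier. Section 3 gives the main theorem and the lower bound. Section 4 treats logistic regression with a fixed prior, and threshold networks. Section 5 summarizes, and the appendices contain the remaining proofs.

## 2 Problem definition and notation

### 2.1 Bayesian classification

Inputs lie in $\mathbb R^f$ and labels in $\{0,1\}$. A target is a pair $\theta=(w,\phi)$, where $w\in\mathbb R^f$, the *link* $\phi:\mathbb R\to[0,1]$ is nondecreasing, and

$$\Pr[y=1\mid x,\theta]=\phi(w^Tx).$$

This includes logistic and probit regression with any intercept, noise-free halfspaces, and halfspaces with random label noise.

The target is drawn from a prior $p$. Then $m$ training inputs and one test input are drawn iid from a distribution $D$, independently of $\theta$, and are labeled independently according to $\theta$. We call $p$ *exchangeable* if $(\pi w,\phi)$ has the same law as $(w,\phi)$ for every permutation $\pi$ of the coordinates. Examples are iid weights from any distribution, mixtures of these, and the uniform distribution on the permutations of one fixed vector. The learner knows neither $p$ nor $D$.

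Throughout, $f,m\ge2$ and $n=m+1$. We write $X=(x_1,\dots,x_n)$ for the inputs, with $x_n$ the test input, and $P(y\mid X)$ for the law of the label vector $y\in\{0,1\}^n$ under $p$. We also write $H_j=1+\frac12+\dots+\frac1j\le1+\ln j$.

### 2.2 The Voting Gibbs classifier

A *label model* assigns to each $X$ a distribution $Q(\cdot\mid X)$ on $\{0,1\}^n$, in such a way that reordering the inputs reorders the labels. Any prior on classifiers induces a label model, even if it depends on the unordered inputs.

Fix $\gamma\in(0,1)$ and let $m_\gamma=\lceil(1-\gamma)m\rceil$. The classifier $h_{VG(N)}$ picks $t$ uniformly from $\{m_\gamma,\dots,m\}$, draws $N$ independent samples of $y_n$ from $Q(\cdot\mid X,y_1,\dots,y_t)$, and predicts their majority, breaking ties in favor of 1. When $Q$ comes from a fixed prior, this is the classifier of Ng and Jordan, with the same randomized training set size that they use.

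### 2.3 The tied-weights prior

For a permutation $\sigma$, let $\kappa(\sigma)$ be its number of cycles. Let $V_\sigma$ be the space of vectors that are constant on each cycle; it has dimension $\kappa(\sigma)$. For $y\in\{0,1\}^n$, define the convex set

$$C_y=\{(w,b)\in\mathbb R^f\times\mathbb R^n:\ 1\{w^Tx_i>b_i\}=y_i\text{ for all }i\}.$$

The separate thresholds $b_i$ will account for the unknown link.

The *tied-weights prior* is uniform on the triples $(\sigma,\rho,y)$ such that $\sigma$ permutes the $f$ features, $\rho$ permutes the $n$ examples, and $C_y$ meets $V_\sigma\times V_\rho$. Its label model is $Q^*(y\mid X)=W(y)/Z$, where

$$W(y)=\Pr_{\sigma,\rho}[C_y\text{ meets }V_\sigma\times V_\rho],\qquad Z=\sum_yW(y).$$

Here and below, random permutations are uniform and independent. This prior has no hyperparameters.

### 2.4 Error metrics

Let $\varepsilon(h)$ be the probability that a learner $h$ misclassifies the test input, averaged over the target, the data and its own randomness. Let $\varepsilon_\theta(h)$ be the same probability for a fixed target. Let $\varepsilon_B(t)$ be the error of the Bayes optimal classifier that knows $p$ and sees $t$ examples. This is nonincreasing in $t$.

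We say that a label model has *overhead* $a$ against $p$ if, for all $N\ge1$, $\eta\in(0,1]$ and $\gamma\in(0,1)$,

$$\varepsilon(h_{VG(N)})\le\left(1+\frac6{\sqrt N}\right)\left((1+\eta)\,\varepsilon_B(m_\gamma)+\frac a{\eta\gamma}\right).$$

Lemma 7 in Appendix A shows that a bound $\mathrm{KL}(P(\cdot\mid X)\|Q(\cdot\mid X))\le\Delta$ gives overhead $6\Delta/m$.

## 3 Voting Gibbs with an unknown prior

Our main theorem has two parts. The first says that $Q^*$ dominates every exchangeable prior on every data set. The second is the resulting error bound.

**Theorem 1** *Let $H=H_f+H_n$. For every exchangeable prior $p$, all inputs $X$ and all labels $y$,*

$$P(y\mid X)\le e^{2\sqrt{nH}}\,Q^*(y\mid X).\tag{2}$$

*Consequently, for every $D$, $N\ge1$, $\eta\in(0,1]$ and $\gamma\in(0,1)$, Voting Gibbs with the tied-weights prior satisfies*

$$\varepsilon(h_{VG(N)})\le\left(1+\frac6{\sqrt N}\right)\left((1+\eta)\,\varepsilon_B(m_\gamma)+\frac{17}{\eta\gamma}\sqrt{\frac Hm}\right).\tag{3}$$

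The theorem has a consequence that mentions no true prior. Call a learner *symmetric* if applying one permutation to the features of all training and test inputs leaves the law of its prediction unchanged. Regularized logistic regression, support vector machines and fully connected networks trained from iid initial weights are symmetric, when ties are broken at random.

**Corollary 2** *Suppose $D$ is invariant under permutations of the features. Let $\theta$ be any target, and let $h$ be any symmetric learner that uses $m_\gamma$ examples. The learner $h$ may be chosen with knowledge of $\theta$ and $D$. Then*

$$\varepsilon_\theta(h_{VG(N)})\le\left(1+\frac6{\sqrt N}\right)\left((1+\eta)\,\varepsilon_\theta(h)+\frac{17}{\eta\gamma}\sqrt{\frac Hm}\right).$$

**Proof.** Let $p$ be uniform on the targets $(\pi w,\phi)$. Both learners are symmetric, so each has the same error on all of these targets. Hence $\varepsilon(h_{VG(N)})=\varepsilon_\theta(h_{VG(N)})$ and $\varepsilon_B(m_\gamma)\le\varepsilon_\theta(h)$. Now apply (3). □

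**Remark (feature selection).** Let $p$ be arbitrary and $\hat p$ exchangeable. By (2) and the data processing inequality, $\mathrm{KL}(P\|Q^*)\le\mathrm{KL}(p\|\hat p)+2\sqrt{nH}$. The tied-weights prior therefore has overhead

$$17\sqrt{H/m}+\frac6m\inf_{\hat p\text{ exchangeable}}\mathrm{KL}(p\|\hat p)$$

against every $p$. Thus it satisfies a bound of type (1) for the best exchangeable $\hat p$, without having to choose one. If $p$ is a point mass on a target with $r$ nonzero weights, the infimum is at most $r\ln f$, since that target has at most $f^r$ distinct permutations.

The additive term in (3) cannot be improved for $f\ge m$. This remains so if we allow any constant multiple of the Bayes error and give the Bayes classifier only half the data. The proof is in Appendix A.2.

**Theorem 3** *For every $A\ge1$ there are $c,C>0$ such that the following holds whenever $f\ge m\ge C\ln f$. There is an input distribution $D$ such that every learner $h$, even one that knows $D$, has*

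$$\varepsilon(h)\ge A\,\varepsilon_B(\lceil m/2\rceil)+c\sqrt{\frac{\ln f}m}$$

*for some prior with iid weights and the link $\phi(u)=1\{u\ge1\}$.*

Theorem 1 follows from a fact about convex sets. A *chamber* of $\mathbb R^f$ is one of the $f!$ closed sets $\{w:w_{j_1}\le\dots\le w_{j_f}\}$, where $j_1,\dots,j_f$ is an ordering of the coordinates. Counting chambers by cycles belongs to the theory of hyperplane arrangements (Zaslavsky, 1975). Closely related counts appear in Kabluchko et al. (2017) for subspaces, and in Dorpalen-Barry et al. (2021) for cones defined by partial orders. We prove the form we need directly, by an induction like the one used for Sauer's lemma.

**Lemma 4 (Tying Lemma)** *Let $C\subseteq\mathbb R^f$ be convex. There is an injective map $O\mapsto\sigma(O)$, from the chambers that meet $C$ to the permutations of $\{1,\dots,f\}$, such that $C\cap O\cap V_{\sigma(O)}$ is nonempty. In particular, for every $w\in\mathbb R^f$,*

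$$\Pr_\pi[\pi w\in C]\le\Pr_\sigma[C\text{ meets }V_\sigma].\tag{4}$$

**Proof.** The case $f=1$ is trivial. For $f>1$, define convex subsets of $\mathbb R^{f-1}$ by

$$C_0=\{u:(u,s)\in C\text{ for some }s\},\qquad C_j=\{u:(u,u_j)\in C\}\quad(1\le j<f).$$

Let $\sigma_0,\dots,\sigma_{f-1}$ be the maps that the inductive hypothesis gives for these sets.

Let $O'$ be a chamber of $\mathbb R^{f-1}$ that meets $C_0$, with ordering $j_1,\dots,j_{f-1}$. For $0\le i<f$, let $O'_i$ be the chamber obtained by inserting $f$ after the first $i$ entries of this ordering. Every chamber that meets $C$ has this form for exactly one pair $(O',i)$.

Choose a point of $C_0\cap O'\cap V_{\sigma_0(O')}$, extend it to a point $v\in C$, and fix $i_0$ with $v\in O'_{i_0}$. Assign to $O'_{i_0}$ the permutation $\sigma_0(O')$ with $f$ added as a fixed point. Then $v$ lies in the required intersection.

Now suppose $i\ne i_0$ and $u\in C\cap O'_i$.

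- If $i>i_0$, put $j=j_i$. Then $u_f\ge u_j$ and $v_f\le v_j$.
- If $i<i_0$, put $j=j_{i+1}$. Then $u_f\le u_j$ and $v_f\ge v_j$.

In either case, coordinates $f$ and $j$ are equal at some point of the segment from $u$ to $v$. So $O'$ meets $C_j$, and there is a point $u'\in C_j\cap O'\cap V_{\sigma_j(O')}$. Assign to $O'_i$ the permutation obtained from $\sigma_j(O')$ by inserting $f$ immediately after $j$ in its cycle. The point $(u',u'_j)$ lies in $C$ and is constant on the cycles of this permutation. It also lies in $O'_i$, because $f$ and $j$ are adjacent in that chamber's ordering.

The assigned permutation determines $j$, where we take $j=0$ if $f$ is a fixed point. It then determines $\sigma_j(O')$, and hence $O'$. For a given $O'$, different values of $i$ use different values of $j$. So the map is injective.

Finally, let $O$ be a chamber containing $w$. Then $\pi O$ is a uniformly random chamber, and it meets $C$ whenever $\pi w\in C$. This gives (4). □

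**Proof of Theorem 1.** We show that $P(y\mid X)\le W(y)$ and then bound the normalizer $Z$, as in the method of Shtarkov (1987).

Every exchangeable prior is a mixture of priors that are uniform on the permutations of one target $(w,\phi)$, so it suffices to consider these. Since $\phi$ is nondecreasing, there is a real random variable $\xi$ with $\Pr[\xi<u]=\phi(u)$ at each of the finitely many points $u=(\pi w)^Tx_i$. Let $b\in\mathbb R^n$ consist of iid copies of $\xi$. Permuting $b$ does not change its law, so

$$P(y\mid X)=\mathrm E_b\Pr_{\pi,\pi'}[(\pi w,\pi'b)\in C_y].$$

The set $C_{y,\sigma}=\{b':(v,b')\in C_y\text{ for some }v\in V_\sigma\}$ is convex. Apply (4) first to the section of $C_y$ at $\pi'b$, and then to $C_{y,\sigma}$. For every $b$ this gives

$$\Pr_{\pi,\pi'}[(\pi w,\pi'b)\in C_y]\le\Pr_{\sigma,\pi'}[\pi'b\in C_{y,\sigma}]\le\Pr_{\sigma,\rho}[C_{y,\sigma}\text{ meets }V_\rho]=W(y).$$

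Next fix $\sigma$ and $\rho$. As $(w,b)$ ranges over $V_\sigma\times V_\rho$, the vector $(w^Tx_i-b_i)_{i\le n}$ ranges over a subspace of dimension at most $\kappa(\sigma)+\kappa(\rho)$. By Lemma 8(a,b) in Appendix A, for every $s\ge1$,

$$Z\le e^{n/s}\,\mathrm E\left[s^{\kappa(\sigma)+\kappa(\rho)}\right]\le\exp\left(n/s+(s-1)H\right).$$

Taking $s=1+\sqrt{n/H}$ gives $Z\le e^{2\sqrt{nH}}$, which proves (2).

Hence $\mathrm{KL}(P\|Q^*)\le2\sqrt{nH}$ for every $X$. Lemma 7 gives overhead $12\sqrt{nH}/m\le17\sqrt{H/m}$, which is (3). □

## 4 Fixed priors and nonlinear classifiers

The tied-weights prior depends on the unlabeled inputs, including the test input, so its samples cannot be drawn in advance. For logistic regression, a fixed prior does almost as well.

Let $\Pr[y=1\mid x]=1/(1+e^{-w^Tx-\beta})$. Define $\hat p$ by drawing a random permutation $\sigma$, giving each of its cycles an independent standard Cauchy weight, and drawing an independent standard Cauchy $\beta$. Equivalently, the weights are iid from a distribution drawn from a Dirichlet process with concentration 1 and Cauchy base measure (Blackwell and MacQueen, 1973).

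**Theorem 5** *Let $D$ be any distribution on $[-1,1]^f$. Let $p$ be any exchangeable prior for logistic regression under which $|w_j|\le B$ for all $j$ and $|\beta|\le B$, where $B\ge1$. Then $\hat p$ has overhead*

$$O\left(\sqrt{\frac{\log f}m}\,\log(Bfm)\right)$$

*against $p$. The hidden constant is absolute, and $\hat p$ depends on neither $B$ nor $m$.*

Appendix B.1 proves this by applying (4) to the level sets of the likelihood.

We can also go beyond linear classifiers. A *threshold network of width $k$* is a target of the form

$$\Pr[y=1\mid x]=g\left(1\{x^Tw^1>b^1\},\dots,1\{x^Tw^k>b^k\}\right),$$

where $g:\{0,1\}^k\to[0,1]$ is arbitrary and unknown. The function $g$ may represent any number of further layers. A prior on networks is exchangeable if it is unchanged when the *same* permutation is applied to $w^1,\dots,w^k$. The $k$ weights of a feature may depend on one another in any way.

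**Theorem 6** *For every $k$ there is a label model that, for every $D$, has overhead*

$$O\left(\frac{k\log f\,\log m}{m^{1/(k+1)}}\right)$$

*against every exchangeable prior on threshold networks of width $k$. The hidden constant is absolute.*

*The exponent of $m$ is optimal. For each $k$ there is $c_k>0$ such that, for all large $m$ and all $f\ge m$, there is a $D$ with the following property. Every learner has error at least $c_km^{-1/(k+1)}/\ln m$ under some exchangeable prior for which $\varepsilon_B(\lceil m/2\rceil)\le m^{-2}$.*

The proof, in Appendices B.2 and B.3, uses a further consequence of the Tying Lemma. Under any permutation-invariant input distribution, every halfspace is within distance $\delta$ of one that has only $O((\log f)/\delta)$ distinct weights.

## 5 Summary

A single Voting Gibbs classifier competes with the Bayes optimal linear classification rule of every exchangeable prior, for all input distributions and all monotone links. Its overhead is $O(\sqrt{\log(fm)/m})$, which is optimal for $f\ge m\ge C\log f$. A Dirichlet process prior attains this rate up to a logarithmic factor in bounded logistic regression. For threshold networks of width $k$, the optimal exponent is $1/(k+1)$.

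These results concern the number of examples and the number of votes. We give no polynomial-time posterior sampler. Also, if the factor $1+\eta$ is not allowed, optimizing $\eta$ in (3) gives an additive term $O((\log(fm)/m)^{1/4})$ for fixed $\gamma$. We do not know whether that exponent is the best possible.

## A Proofs for the case of an unknown prior

Appendix A.1 supplies the two lemmas used in the proof of Theorem 1, and A.2 proves Theorem 3.

### A.1 Two preliminary lemmas

The first lemma adapts Appendix B of Ng and Jordan (2001). Inequality (5) below is essentially theirs. We follow it with a Hellinger bound in place of Pinsker's inequality, and use the divergence between label laws in place of the divergence between priors. The lemma applies to any family of targets.

**Lemma 7** *If $\mathrm E_X\,\mathrm{KL}(P(\cdot\mid X)\|Q(\cdot\mid X))\le\Delta$, then the label model $Q$ has overhead $6\Delta/m$ against $p$.*

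**Proof.** Fix $t$, $X$ and $y_1,\dots,y_t$. Let $\alpha$ and $q$ be the conditional probabilities of $y_n=1$ under $P$ and $Q$. Exchanging the labels if necessary, assume $\alpha\le1/2$. Let $\psi$ be the probability that at least half the votes are 1. Whichever way ties are broken, the conditional error is at most $e_0=\alpha+(1-2\alpha)\psi$. We claim that

$$e_0\le\left(1+6/\sqrt N\right)\left(\alpha+2(q-\alpha)_+\right).\tag{5}$$

If $q\ge1/2$, this follows from $1-2\alpha\le2(q-\alpha)$. Otherwise put $d=1/2-q$, so that $e_0\le\alpha+2(q-\alpha)_++2d\psi$. Chebyshev's inequality gives $\psi\le q(1-q)/(Nd^2)$.

*Case 1:* $q\le1/4$. Then $(1-q)/d\le3$, so $2d\psi\le6q/N$.

*Case 2:* $q>1/4$. Then $2d\psi\le2d\sqrt\psi\le2\sqrt{q/N}\le4q/\sqrt N$.

Since $q\le\alpha+2(q-\alpha)_+$, both cases give (5).

Let $u=(\sqrt q-\sqrt\alpha)_+$. KL divergence dominates squared Hellinger distance, so $u^2\le\mathrm{KL}(\alpha\|q)$. Therefore

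$$2(q-\alpha)_+=4u\sqrt\alpha+2u^2\le\eta\alpha+(4/\eta+2)u^2\le\eta\alpha+\frac6\eta\mathrm{KL}(\alpha\|q).$$

Now average over the data. The unlabeled inputs are independent of the target, so $\mathrm E\min(\alpha,1-\alpha)=\varepsilon_B(t)\le\varepsilon_B(m_\gamma)$. Put $d_t=\mathrm E\,\mathrm{KL}(\alpha\|q)$. Exchanging examples $t+1$ and $n$ shows that $d_t$ is also the expected divergence between the conditional laws of $y_{t+1}$ under $P$ and $Q$. The chain rule then gives $\sum_{t=0}^md_t\le\Delta$. Since $t$ is uniform on at least $\gamma m$ values, $\mathrm E_t\,d_t\le\Delta/(\gamma m)$. This proves the lemma. □

Write $\Phi_n(K)=\sum_{j\le K}\binom nj$.

**Lemma 8** *Let $n\ge1$, let $s\ge1$, and let $\sigma$ be a random permutation of $\{1,\dots,f\}$.*

*(a) As $v$ ranges over an affine subspace of $\mathbb R^n$ of dimension at most $K$, the pattern $(1\{v_i>0\})_{i\le n}$ takes at most $\Phi_n(K)\le s^Ke^{n/s}$ values.*

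*(b) $\mathrm E[s^{\kappa(\sigma)}]\le e^{(s-1)H_f}$.*

*(c) If $n\ge H_f$ and $a\ge1$, then $\mathrm E[a^{\kappa(\sigma)}\Phi_n(\kappa(\sigma)+1)]\le e^{(a+2)\sqrt{nH_f}}$.*

**Proof.** (a) The patterns have VC dimension at most $K$ (Wenocur and Dudley, 1981), so there are at most $\Phi_n(K)$ of them (Sauer, 1972). Also $\Phi_n(K)\le s^K\sum_j\binom njs^{-j}\le s^Ke^{n/s}$.

(b) Build $\sigma$ by inserting $1,\dots,f$ in turn. Element $i$ starts a new cycle with probability $1/i$, independently of the other insertions. So the expectation is $\prod_{i\le f}(1+(s-1)/i)$.

(c) By (a) and (b), the logarithm of the left side is at most $\ln s+n/s+asH_f$. Take $s=\sqrt{n/H_f}$ and use $\ln s\le sH_f$. □

### A.2 The lower bound

The prior below hides about $\sqrt{m\log f}$ bits. The Bayes classifier knows them in advance, while any other learner must read them one at a time.

**Proof of Theorem 3.** Choose $\lambda\ge1$ with $3A\lambda/(e^{\lambda/2}-1)\le1/350$. Set

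$$J=\lfloor\tfrac12\log_2f\rfloor,\qquad L=\left\lfloor\sqrt{m/(3\lambda J)}\right\rfloor,\qquad M=f+1.$$

If $C$ is large enough, then $J,L\ge1$.

*The priors.* Give the features iid types $\tau_j\in\{0,1,\dots\}$ with $\Pr[\tau_j\ge u]=2^{-u/L}$. For a sequence of bits $z=(z_u)_{u\ge0}$, the prior $p_z$ sets $w_j=M^{2\tau_j+z_{\tau_j}}$.

*The inputs.* For each scale $s=0,\dots,J-1$, take $L$ groups of $2^s$ features, with all groups disjoint. This is possible because $L2^J\le\sqrt{mf}\le f$. For a group $G$ of scale $s$ and an integer $\ell$ with $2sL\le\ell\le2(s+1)L$, let $x(G,\ell)$ be $M^{-\ell}$ times the indicator vector of $G$. Give this input probability $\lambda/m$ if $\ell$ is even, and $1/(4m)$ if $\ell$ is odd. The total is at most $3\lambda JL^2/m\le1$. Put the remaining probability on $x=0$.

Let $\tau_G=\max_{j\in G}\tau_j$. Since $M>f$, the label of $x(G,\ell)$ is

$$1\{2\tau_G+z_{\tau_G}\ge\ell\}.\tag{6}$$

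Let $sL\le u<(s+1)L$, and put $a=2^{-u/L}\in(2^{-s-1},2^{-s}]$. Then $\Pr[\tau_j=u]=a(1-2^{-1/L})$ lies between $a/(2L)$ and $a/L$. Hence

$$\frac1{4eL}\le2^s\frac a{2L}(1-a)^{2^s-1}\le\Pr[\tau_G=u]\le\frac1L.\tag{7}$$

*The Bayes error.* Clip $\tau_G$ to the interval $[sL-1,(s+1)L]$ and call the result $\tilde\tau$. With the convention $z_{-1}=0$, replacing $\tau_G$ by $\tilde\tau$ in (6) changes no label. Let $\hat\tau$ be the largest $u$ for which $x(G,2u)$ has been seen with label 1, or $sL-1$ if there is none. A learner that knows $z$ can predict by using $\hat\tau$ in (6).

Put $d=\tilde\tau-\hat\tau\ge0$. Given the types, the event $d\ge i$ requires $i$ specified even inputs to be absent from the training set. With $\lceil m/2\rceil$ examples, this has probability at most $e^{-i\lambda/2}$. So $\mathrm E\,d\le1/(e^{\lambda/2}-1)$. The learner errs on at most $3d$ inputs of the group, each of probability at most $\lambda/m$. Summing over the $JL$ groups gives, for every $z$,

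$$A\,\varepsilon_B(\lceil m/2\rceil)\le\frac{JL}{350m}.$$

*The error of any learner.* Draw the bits $z_u$ independently and uniformly, and reveal all the types to the learner. Call an input $x(G,2u+1)$ *critical for $u$* if $\tau_G=u$. Its label is $z_u$, and only inputs critical for $u$ have labels that depend on $z_u$.

Let $G$ have scale $s$, let $sL\le u<(s+1)L$, and condition on $\tau_G=u$. Only groups of scale $s$ can have an input critical for $u$. By (7), the expected number of such inputs is at most 2. The training set therefore contains one with probability at most $2m/(4m)=1/2$. If it contains none, the learner errs on $x(G,2u+1)$ with probability $1/2$. Summing over $G$ and $u$, the error averaged over $z$ is at least

$$JL\cdot L\cdot\frac1{4eL}\cdot\frac1{4m}\cdot\frac14\ge\frac{JL}{175m}.$$

So for some $z$ we have $\varepsilon(h)-A\,\varepsilon_B(\lceil m/2\rceil)\ge JL/(350m)\ge c\sqrt{\ln f/m}$. □

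## B Proofs for fixed priors and nonlinear classifiers

### B.1 Logistic regression

**Proof of Theorem 5.** We may assume $n\ge H_f$, since otherwise the stated overhead can be taken to exceed 1. Fix $X$ and omit it from the notation.

The likelihood $L_y(w,\beta)$ is log-concave. Let $M_\sigma(y)$ be its maximum over $w\in V_\sigma\cap[-B,B]^f$ and $|\beta|\le B$. For each $u>0$, the set of $w\in[-B,B]^f$ such that $L_y(w,\beta)>u$ for some $|\beta|\le B$ is convex. Apply (4) to this set and integrate over $u$. This gives

$$P(y)\le\mathrm E_\sigma M_\sigma(y)=\sum_{K=1}^fW_K(y),\qquad W_K(y)=\mathrm E_\sigma\left[M_\sigma(y)1\{\kappa(\sigma)=K\}\right].$$

So for each $y$ we can choose $K(y)$ with $P(y)\le2^{K(y)}W_{K(y)}(y)$.

We first bound the mean of $K(y)$. The likelihood $L_y(w,\beta)$ is the probability that $(1\{w^Tx_i+\beta>\xi_i\})_i$ equals $y$, for iid logistic variables $\xi_i$. Thus $M_\sigma(y)$ is at most the probability that some $w\in V_\sigma$ and some $\beta$ produce the pattern $y$. Applying Lemma 8(a) for each fixed $\xi$ gives $\sum_yM_\sigma(y)\le\Phi_n(\kappa(\sigma)+1)$. By Lemma 8(c),

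$$\sum_yP(y)e^{K(y)}\le\sum_{y,K}(2e)^KW_K(y)\le e^{8\sqrt{nH_f}}.$$

Jensen's inequality now gives $\mathrm E_PK(y)\le8\sqrt{nH_f}$.

Next we bound from below the label probability $Q(y)$ under $\hat p$. Start from the maximizer that defines $M_\sigma(y)$, and move $\beta$ and each cycle's weight by at most $1/(n(f+1))$. Each $w^Tx_i+\beta$ moves by at most $1/n$, so $\ln L_y$ falls by at most 1. The Cauchy density is at least $1/(16B^2)$ on $[-B-1,B+1]$. Each of the $\kappa(\sigma)+1$ parameters therefore lands in its allowed interval with probability at least $1/\Lambda$, where $\Lambda=8B^2n(f+1)$.

It follows that $Q(y)\ge e^{-1}\Lambda^{-K-1}W_K(y)$ for every $K$. Taking $K=K(y)$, we obtain

$$\mathrm{KL}(P\|Q)\le\mathrm E_P[K(y)+1]\ln(e\Lambda)\le9\sqrt{nH_f}\,\ln(e\Lambda).$$

Lemma 7 completes the proof. □

### B.2 Halfspaces with few distinct weights

We use the following consequence of Theorem 4.2 of Vapnik (1998). Suppose a class of classifiers realizes, in expectation, at most $\Pi$ patterns on $2r$ iid inputs. Then the probability that some member agrees with a given target on $r$ iid inputs, yet has error greater than $\delta$, is at most $4\Pi e^{-\delta r/4}$.

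**Lemma 9** *Let $\mu$ be a permutation-invariant distribution on $\mathbb R^f$, and let $0<\delta\le1$. For every halfspace $1\{w^Tx>b\}$, there is a halfspace with at most $163H_f/\delta$ distinct weights that disagrees with it with $\mu$-probability at most $\delta$.*

**Proof.** Draw $r\ge H_f$ inputs iid from $\mu$. For $y\in\{0,1\}^r$, let $C'_y$ be the convex set of weight vectors that produce the pattern $y$ with some common threshold. For a chamber $O$, let $\Pi_K(O)$ count the patterns $y$ such that $C'_y\cap O$ is nonempty but contains no vector with at most $K$ distinct coordinates. In particular, $\Pi_0(O)$ counts all patterns realized by weights in $O$.

Apply the Tying Lemma to $C'_y$. If $y$ is counted in $\Pi_K(O)$, then $\sigma(O)$ has more than $K$ cycles and $V_{\sigma(O)}$ meets $C'_y$. By injectivity and Lemma 8(a,c),

$$\frac1{f!}\sum_O\Pi_K(O)\le\mathrm E_\sigma\left[1\{\kappa(\sigma)>K\}\,\Phi_r(\kappa(\sigma)+1)\right]\le e^{5\sqrt{rH_f}-K}.$$

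Since $\mu$ is invariant, $\mathrm E\,\Pi_K(O)$ is the same for all chambers. So it obeys the same bound.

Let $O$ be a chamber containing $w$. Take $r=\lceil1024H_f/\delta^2\rceil$ and $K=\lceil5\sqrt{rH_f}\rceil+1\le163H_f/\delta$. With probability at least $1-1/e$, we have $\Pi_K(O)=0$. In that case, some halfspace whose weight vector lies in $O$ and has at most $K$ distinct coordinates agrees with the target on the sample.

By Vapnik's bound, every consistent halfspace with weights in $O$ has error at most $\delta$, except with probability

$$4\exp\left(5\sqrt{2rH_f}-\delta r/4\right)\le4\exp\left((5\sqrt2-8)\sqrt{rH_f}\right)<1/2.$$

Here we used $\delta\sqrt r\ge32\sqrt{H_f}$. The two good events therefore occur together with positive probability. □

### B.3 Threshold networks

**Proof of Theorem 6 (upper bound).** Fix $X$, and let $\mu$ be the law of $\pi x_i$ for uniform $\pi$ and $i$. Set

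$$K=\lfloor n^{1/(k+1)}\rfloor,\qquad\delta=163H_f\,n^{-1/(k+1)},\qquad\nu=(2k+1)\delta.$$

By Lemma 7, it suffices to construct $Q$ with

$$\mathrm{KL}(P\|Q)=O\left(kH_f\,n^{k/(k+1)}\ln n\right).\tag{8}$$

If $\nu>1/2$, the uniform $Q$ satisfies (8). So assume $\nu\le1/2$, which implies $K\ge2$. By convexity of the divergence, we need only consider priors that are uniform on the permutations of one network $\theta$. We approximate $\theta$ in three steps.

First, use Lemma 9 to replace each unit by one with at most $K$ distinct weights. Each feature $j$ then has a type $\tau(j)\in\{1,\dots,K\}^k$ such that its weight in unit $a$ depends only on $\tau_a(j)$. Permuting the features of $\theta$ changes neither its prior nor distances under $\mu$. So we may assume that the types appear in lexicographic order. There are at most $(f+1)^{K^k}$ such assignments of types.

Second, fix the assignment. The possible halfspaces for unit $a$ form a class of VC dimension at most $K+1$. A class of VC dimension at most $d$ has a $\delta$-cover of size at most $e(d+1)(2e/\delta)^d$ under any distribution (Haussler, 1995). Fix such a cover under $\mu$, and replace the unit by its nearest member.

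Third, round the values of $g$ down to multiples of $\delta$.

The resulting network $\theta'$ belongs to a finite set $\Theta'$ that depends on $X$ only through $\mu$, and

$$\ln|\Theta'|\le K^k\ln(f+1)+O\left((kK+2^k)\ln n\right).$$

The label probabilities of $\theta$ and $\theta'$ differ by at most $\nu$ on average under $\mu$.

Let $Q_{\theta'}$ be the law obtained by labeling $X$ with a random permutation of $\theta'$, and then flipping each label independently with probability $\nu$. Let $Q$ be the uniform mixture of these laws over $\Theta'$. This is a label model.

Use the same permutation for $\theta$ and $\theta'$. Their label vectors $Y$ and $Y'$, before any flips, can then be coupled so that $Y\oplus Y'$ has at most $\nu n$ ones in expectation. Let $F$ be the law of $n$ iid Bernoulli($\nu$) bits. By data processing,

$$\begin{aligned}\mathrm{KL}(P\|Q_{\theta'})&\le\mathrm{KL}\left(\mathrm{law}(Y',Y\oplus Y')\,\|\,\mathrm{law}(Y')\times F\right)\\&\le\mathrm E[-\ln F(Y\oplus Y')]\\&\le\nu n\left(\ln(1/\nu)+2\right).\end{aligned}$$

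Passing from $Q_{\theta'}$ to $Q$ adds at most $\ln|\Theta'|$. Since $2^k\le K^k\le n^{k/(k+1)}$ and $\ln(f+1)\le H_f$, this proves (8). □

**Proof of Theorem 6 (lower bound).** Let $\lambda=6\ln m$ and $L=\lfloor(m/((k+1)\lambda))^{1/(k+1)}\rfloor$. Give the features iid uniform types $\tau(j)\in\{1,\dots,L\}^k$. For bits $z$ indexed by the types, set

$$w^a_j=2(aL+\tau_a(j))+z_{\tau(j)}1\{a=k\}.$$

Let every threshold be 1, and let $g$ be the parity function. Each $z$ gives an exchangeable prior.

For $j\le L^k$, let $x(j,\ell)$ be the $j$th unit vector divided by $\ell-1/2$. On this input, unit $a$ fires exactly when $w^a_j\ge\ell$. For $1\le a\le k$ and $1\le u\le L$, give probability $\lambda/m$ to each even input $x(j,2(aL+u))$. Give probability $1/(4m)$ to each odd input $x(j,2(kL+u)+1)$. The total is at most $(k+1)\lambda L^{k+1}/m\le1$, and the remainder goes to $x=0$.

On the even input $x(j,2(aL+u))$, the units after $a$ fire and the units before $a$ do not. Its label therefore reveals whether $\tau_a(j)\ge u$, and does not depend on $z$. A sample of size $\lceil m/2\rceil$ contains every even input, except with probability at most $me^{-\lambda/2}=m^{-2}$. When it does, a learner that knows $z$ makes no errors. Hence $\varepsilon_B(\lceil m/2\rceil)\le m^{-2}$.

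Now draw $z$ uniformly and reveal the types to the learner. Each feature $j\le L^k$ has one critical odd input, the one with $u=\tau_k(j)$. Its label is $z_{\tau(j)}$, and only critical inputs have labels that depend on $z$. Among the first $L^k$ features, the expected number with the same type as $j$ is at most 2. So with probability at least $1/2$, the training set contains no critical input of that type, and the learner then errs on the critical input of $j$ with probability $1/2$.

The error averaged over $z$ is thus at least $L^k/(16m)\ge c_km^{-1/(k+1)}/\ln m$, and some $z$ attains this bound. □
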